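# A proof of a doubly exponential lower bound for Wasserstein inverse reinforcement learning with arbitrary learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Wasserstein inverse reinforcement learning for convex quadratic programs on $\{-1,0,1\}^d$, started at the center of its weight set, needs $2^{2^{\Theta(d^2)}}$ iterations in the worst case to imitate an expert. The lower bound holds for every learning rate, even one chosen with full knowledge of the data. The learning rate $1/\sqrt{k}$ attains the upper bound.

We also give an explicit example, with 16 variables and 135 demonstrations, on which every learning rate needs more than $10^{70}$ iterations.

## 1 Introduction

To automate a planning task by mathematical optimization, someone has to choose the weights of the objective. Inverse reinforcement learning [NR00] infers them from the decisions of an expert. Each iteration solves the planning problem again, so the number of iterations largely determines the cost.

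Kitaoka and Eto [KE23a] identified intention learning, the form of Wasserstein inverse reinforcement learning (WIRL) used for multi-objective optimization, with the projected subgradient method for a convex loss $F$. They proved that the best loss converges to the minimum for every nonsummable diminishing learning rate. Their examples are linear programming, with weights in a simplex, and quadratic programming, where the weight includes a positive semidefinite matrix.

They then asked whether the learner imitates the expert after finitely many iterations [KE23b]. Kitaoka [Kit24] showed that $O(\gamma^{-2})$ iterations suffice, where $\gamma$ is a margin of the data. For integer linear programs with weights in a simplex, [Kit26a] turned this into an explicit, singly exponential bound.

These results leave two questions open. Does a similar bound hold for the quadratic example? If the margin is very small, can a better learning rate compensate? A small margin does not answer the second question, because one well-chosen step can land in an arbitrarily small target.

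In this paper, we answer both questions in the negative. Our lower bounds start from the center of the weight set. They use demonstrations that are choices between two points of $\{-1,0,1\}^d$, and one admissible weight makes every choice of the expert uniquely optimal.

- There are explicit data with $10d-25$ demonstrations on which every learning rate has loss at least $1/(\mathrm{poly}(d)\,k^2)$ at iteration $k$, for all $k\le 2^{2^{d-O(1)}}$ (Theorem 5.2).
- There are data with at most $2d^2$ demonstrations on which every learning rate needs $2^{2^{\Omega(d^2)}}$ iterations to imitate (Theorem 5.7).
- With $N$ demonstrations, the learning rate $1/\sqrt k$ always imitates within $N^2 2^{2^{O(d^2)}}$ iterations. On $\{0,1\}^d$ the bound is singly exponential, so three values per variable are necessary for our examples (Theorem 3.3).

The main idea is to add a few demonstrations that penalize long steps. They force a certain ratio, which must be huge at imitation, to grow at most linearly in $k$ whatever the steps are.

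In §2, we recall the setting. In §3, we prove the upper bounds. In §4, we prove a general lower bound for arbitrary learning rates. In §5, we apply it to two families of examples. In §6, we compare our results with earlier work.

## 2 WIRL for quadratic programming

We use the setting of [KE23a, Example 5.3]. Let $\mathbb S^d$ be the space of symmetric matrices with the Frobenius inner product. Fix $b_0>0$ and set
$$\Phi=\Gamma^d\times[-b_0,b_0]^d,\qquad \Gamma^d=\{A\in\mathbb S^d\mid A\succeq0,\ \operatorname{Tr}A=1\}.$$
We call $(I/d,0)$ the **center** of $\Phi$. For $\phi=(A,b)$, the reward of $x\in\mathbb R^d$ is $-q_\phi(x)$, where
$$q_\phi(x)=x^\top Ax+b^\top x.$$

Each state $s$ has a finite nonempty feasible set $X(s)$. A **solver** is any function $x(\phi,s)\in\arg\min_{x\in X(s)}q_\phi(x)$, with arbitrary tie-breaking. The **data** are a list of demonstrations $(s^{(n)},y^{(n)})$, $n=1,\dots,N$, with $y^{(n)}\in X(s^{(n)})$. Repetitions are allowed. The loss is
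$$F(\phi)=\frac1N\sum_{n=1}^N\Big(q_\phi(y^{(n)})-\min_{x\in X(s^{(n)})}q_\phi(x)\Big),$$
and each summand is nonnegative.

A **learning rate** is any sequence $\alpha_k\ge0$. With $x_k^{(n)}=x(\phi_k,s^{(n)})$, **intention learning** [KE23a, Algorithm 1] is the iteration
$$\tilde\phi_k=\phi_k+\frac{\alpha_k}{N}\sum_{n=1}^N\Big(x_k^{(n)}x_k^{(n)\top}-y^{(n)}y^{(n)\top},\ x_k^{(n)}-y^{(n)}\Big),\qquad \phi_{k+1}=\operatorname{Proj}_\Phi\tilde\phi_k. \tag{2.1}$$
Its output $\phi_k^{\rm best}$ minimizes $F$ among $\phi_1,\dots,\phi_k$.

The projection clips each coordinate of $b$ to $[-b_0,b_0]$. It keeps the eigenvectors of $A$ and projects the eigenvalues onto the simplex. Thus it replaces each eigenvalue $\lambda$ by $\max\{\lambda-\mu,0\}$, for a common $\mu\in\mathbb R$.

**Definition 2.1.** Demonstration $n$ is a **mistake** at $\phi$ if $x(\phi,s^{(n)})\ne y^{(n)}$. The weight $\phi$ **imitates** the expert if there is no mistake. The **margin** is
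$$\gamma=\max_{\phi\in\Phi}\ \min\Big(\{1\}\cup\big\{q_\phi(x)-q_\phi(y^{(n)})\ \big|\ 1\le n\le N,\ x\in X(s^{(n)})\setminus\{y^{(n)}\}\big\}\Big).$$
The data are **strictly realizable** if $\gamma>0$. They are **ternary** if every $X(s^{(n)})$ lies in $\{-1,0,1\}^d$.

Imitation implies $F(\phi)=0$. Strict realizability says that some $\phi_0\in\Phi$ makes every choice of the expert uniquely optimal, as is assumed in [Kit24, Kit26a]. It implies $\min_\Phi F=0$.

## 3 A proof of the upper bound

We use the quadratic case of a theorem of Jeronimo, Perrucci and Tsigaridas.

**Proposition 3.1** ([JPT13, Theorem 1]). Let $T\subset\mathbb R^r$, $r\ge2$, be a nonempty compact set defined by $l$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a polynomial $g$ have degree at most 2 and integer coefficients of absolute value at most $H$. If $\min_Tg\ne0$, then
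$$|\min\nolimits_Tg|\ge\big(2^{4+r/2}\max\{H,2r+2l\}\big)^{-r4^r}.$$

The next lemma is the perceptron argument [Nov62]. See [Kit24] for bounds of this form in inverse optimization.

**Lemma 3.2.** Let the data be ternary and strictly realizable, and let $\alpha_k=k^{-1/2}$. Put $E=2+4db_0^2+4(d^2+d)$ and $K=\lceil N^2E^2/\gamma^2\rceil$. For every $\phi_1\in\Phi$, the weight $\phi_{2K}$ imitates the expert.

*Proof.* Let $\phi^*$ attain the margin, and write $\tilde\phi_k=\phi_k-\alpha_kg_k$. Then $\|g_k\|^2\le4(d^2+d)$ and $\langle g_k,\phi_k\rangle=F(\phi_k)\ge0$. If there is a mistake at $\phi_k$, then $\langle g_k,\phi^*\rangle\le-\gamma/N$, so
$$\|\phi_{k+1}-\phi^*\|^2\le\|\phi_k-\phi^*\|^2-2\alpha_k\gamma/N+4(d^2+d)\alpha_k^2.$$
The squared diameter of $\Phi$ is at most $2+4db_0^2$. If there were mistakes at all of $k=K+1,\dots,2K$, summing would give $\sqrt{2K}\,\gamma/N\le E$, contrary to the choice of $K$. Once there is no mistake, the iterate stops moving. ∎

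**Theorem 3.3.** Fix a rational $b_0>0$, let $\alpha_k=k^{-1/2}$, and let $d$ be sufficiently large. For strictly realizable data and any $\phi_1\in\Phi$, intention learning imitates the expert within

1. $N^2\,2^{2^{3d^2}}$ iterations if the data are ternary;
2. $N^2\,2^{O(d^2\log d)}$ iterations if every $X(s^{(n)})$ lies in $\{0,1\}^d$.

*Proof.* By Lemma 3.2, it suffices to bound $\gamma$.

(1) Write $A=LL^\top$ with $L\in\mathbb R^{d\times d}$. Let $T$ be the set of $(L,b,t)$ such that $\operatorname{Tr}LL^\top=1$, $|b_i|\le b_0$, $0\le t\le1$, and every difference in Definition 2.1 is at least $t$. This set is compact, and $\min_T(-t)=-\gamma$.

There are $r=d^2+d+1$ variables and at most $9^d+2d+3$ distinct constraints. After clearing the denominator of $b_0$, their coefficients are integers bounded in terms of $b_0$. Proposition 3.1 gives $\log_2(1/\gamma)\le2^{(2+o(1))d^2}$.

(2) On $\{0,1\}^d$, every $q_\phi$ has the form $Q_c(x)=\sum_{i<j}c_{ij}x_ix_j+\sum_ic_ix_i$, with $r=d(d+1)/2$ coefficients. The system $Q_c(x)-Q_c(y^{(n)})\ge1$, over all $n$ and all feasible $x\ne y^{(n)}$, is solvable in $c$ by scaling. Its coefficients lie in $\{0,\pm1\}$. Cramer's rule on a minimal face gives a solution with $\|c\|_\infty\le r!$.

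Put $\eta=1/(d^2r!)$ and
$$A_{ii}=1/d,\qquad A_{ij}=A_{ji}=\eta c_{ij}/2\quad(i<j),\qquad b_i=-1/d+\eta c_i.$$
The matrix $A$ is diagonally dominant, so $(A,b)\in\Phi$ once $d\ge2/b_0$. On the cube we have $q_{(A,b)}=\eta Q_c$. Hence $\gamma\ge\eta$. ∎

## 4 A proof of the lower bound theorem for arbitrary learning rates

We start from comparisons that force a positive semidefinite form to be small at one point.

**Definition 4.1.** Let $\tau,\Lambda\ge0$. A **$(\tau,\Lambda)$-system** of order $p$ and size $M$ consists of a list of $M$ pairs $(y,x)$ of points of $\{-1,0,1\}^p$ and a nonzero point $w\in\{-1,0,1\}^p$, with the following properties.

- **(S1)** Some $A^\circ\succ0$ satisfies $y^\top A^\circ y<x^\top A^\circ x$ for all pairs.
- **(S2)** If $\delta\ge0$, $A\succeq0$, $\operatorname{Tr}A\le1$, and $y^\top Ay\le x^\top Ax+\delta$ for all pairs, then $w^\top Aw\le\tau+\Lambda\delta$.

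Fix such a system. Let $d=p+3$, and place $\mathbb R^p$ in coordinates $4,\dots,d$. We write $y\rhd x$ for the demonstration whose state has feasible set $\{x,y\}$ and in which the expert chooses $y$. Our data are as follows.

| Group | Demonstrations | Number |
|---|---|---|
| (D1) | $y+e_3\rhd x-e_3$ and $-y+e_3\rhd -x-e_3$, for each pair $(y,x)$ | $2M$ |
| (D2) | $-e_3\rhd e_3$, repeated | $2M+1$ |
| (D3) | $e_2\rhd w$ and $e_2\rhd -w$ | $2$ |
| (D4) | $-e_2\rhd e_2$, repeated | $2$ |
| (D5) | $\pm e_i\rhd e_1$, for $4\le i\le d$ | $2p$ |
| (D6) | $\pm(e_1-e_2)\rhd\pm e_3$ and $\pm e_3\rhd\pm(e_1+e_2)$, with independent signs | $8$ |

Thus $N=4M+2p+13$. Repeated demonstrations have the same state, so either all of them are mistakes or none is.

For $(A,b)\in\mathbb S^d\times\mathbb R^d$, we set
$$\theta=A_{12},\qquad \beta=\max\{|b_1|,|b_2|,|b_3|\},$$
$$\sigma=\sqrt{(A_{11}-A_{22})^2+4\theta^2},\qquad V=4N\theta+\max\{\beta,2\theta\}.$$
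Here $\sigma$ is the gap between the eigenvalues of the upper left $2\times2$ block of $A$. It is a seminorm in $A$, and $\sigma\le1$ on $\Phi$. We will show that a small loss requires $\sigma/V$ to be large, and that this ratio can only grow slowly.

**Lemma 4.2.** The data are ternary and strictly realizable.

*Proof.* All listed points are ternary. Scale $A^\circ$ so that its diagonal entries are less than 1. For small $\eta>0$, put
$$A=\begin{pmatrix}1&2\eta\\2\eta&\eta\end{pmatrix}\oplus(1+\eta)\oplus A^\circ\succ0,\qquad b=\eta(e_2+e_3).$$
The expert is uniquely optimal in (D1) and (D3) once $2\eta$ is smaller than $w^\top A^\circ w$ and all the differences in (S1). The same is immediate for (D2), (D4) and (D5). For (D6), we have
$$q(\pm(e_1-e_2))\le1-2\eta,\qquad 1\le q(\pm e_3)\le1+2\eta,\qquad q(\pm(e_1+e_2))\ge1+4\eta.$$
Take $\eta<b_0$ and divide $(A,b)$ by $\operatorname{Tr}A\ge1$. ∎

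**Lemma 4.3.** Suppose that $q_\phi(y)\le q_\phi(x)+\varepsilon$ for each demonstration $y\rhd x$ in (D6). Then
$$\beta\le2\theta+\varepsilon,\qquad A_{33}\le A_{11}+A_{22}+2\theta+\varepsilon.$$

*Proof.* Choosing the least favorable signs gives
$$A_{11}+A_{22}-2\theta+|b_1-b_2|\le A_{33}-|b_3|+\varepsilon,$$
$$A_{33}+|b_3|\le A_{11}+A_{22}+2\theta-|b_1+b_2|+\varepsilon.$$
The second line bounds $A_{33}$. To bound $\beta$, add the two lines and use $|b_1-b_2|+|b_1+b_2|=2\max\{|b_1|,|b_2|\}$. ∎

**Lemma 4.4.** Let $\phi\in\Phi$ and $\eta=\tau+2(\Lambda+1)NF(\phi)$. If $\eta\le1$, then
$$\sigma\ge1/d-5\sqrt\eta,\qquad V\le(4N+3)\sqrt\eta.$$

*Proof.* Put $\varepsilon=NF(\phi)\le\eta/2$. Every demonstration $y\rhd x$ satisfies $q_\phi(y)\le q_\phi(x)+\varepsilon$. In particular, (D2) and (D4) give $-2b_3\le\varepsilon$ and $-2b_2\le\varepsilon$.

For each pair $(y,x)$ of the system, averaging its two demonstrations in (D1) gives
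$$y^\top Ay\le x^\top Ax-2b_3+\varepsilon\le x^\top Ax+2\varepsilon.$$
Applying (S2) to the principal submatrix on coordinates $4,\dots,d$, we get $w^\top Aw\le\tau+2\Lambda\varepsilon$. Averaging (D3) now gives
$$A_{22}\le w^\top Aw-b_2+\varepsilon\le\eta.$$
Since $A\succeq0$, we have $|\theta|\le\sqrt{A_{11}A_{22}}\le\sqrt\eta$. By Lemma 4.3, $\beta\le2\sqrt\eta+\varepsilon$. This proves the bound on $V$.

Averaging (D5) gives $A_{ii}\le A_{11}+\beta+\varepsilon$ for $i\ge4$. Together with the bound on $A_{22}$ and Lemma 4.3, this shows that $A_{ii}\le A_{11}+4\sqrt\eta$ for every $i$. As $\operatorname{Tr}A=1$, we obtain $A_{11}\ge1/d-4\sqrt\eta$. Finally, $\sigma\ge A_{11}-A_{22}\ge1/d-5\sqrt\eta$. ∎

The next lemma is the core of the argument. A step that does not raise $\theta$ must disturb one of $b_1,b_2,b_3$ in proportion to its length. If the disturbance leaves $\beta>2\theta$, then (D6) contains a mistake, and the next step raises $\theta$.

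**Lemma 4.5.** Let $\phi_1$ be the center of $\Phi$. For every solver, every learning rate and every $k\ge1$, the iterate $\phi_k=(A,b)$ has these properties:

1. $A$ is block diagonal with respect to $\{1,2\}$ and $\{3,\dots,d\}$;
2. $\theta\ge0$;
3. $\sigma\le C_kV$, where $C_k=1/b_0+2N(k-1)$.

*Proof.* At the center, $\theta=\sigma=V=0$, so the claims hold for $k=1$. Assume them for $k$, and write $\alpha=\alpha_k$. If there is no mistake, then $\phi_{k+1}=\phi_k$ and the claims persist. So assume there is a mistake. Tildes denote values at $\tilde\phi_k$, and primes denote values at $\phi_{k+1}$.

*The subgradient step.* Every point in the data is supported in $\{1,2\}$ or in $\{3,\dots,d\}$. By (2.1), $\tilde A$ is block diagonal. Each mistake in (D6) adds $\alpha/N$ to $\theta$, and no other mistake changes $\theta$. Hence $\tilde\theta\ge\theta\ge0$.

For every demonstration, $\sigma(xx^\top-yy^\top)\le2$ and $\|x-y\|_\infty\le2$. Therefore
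$$\tilde\sigma\le\sigma+2\alpha,\qquad \tilde\beta\ge\beta-2\alpha. \tag{4.1}$$
We claim that
$$\tilde V\ge V\qquad\text{and}\qquad\alpha\le N\tilde V. \tag{4.2}$$

Suppose first that (D6) contains a mistake. Then $\tilde\theta\ge\theta+\alpha/N$, and (4.1) gives $\tilde V\ge V+4\alpha-2\alpha$. Since $V\ge0$, this proves (4.2).

Suppose next that (D6) contains no mistake. Then $\tilde\theta=\theta$, and Lemma 4.3 with $\varepsilon=0$ gives $\beta\le2\theta$. Thus $V=(4N+2)\theta\le\tilde V$. Consider the integer vector $\sum(x-y)$, summed over the mistakes.

- Its first coordinate is the number of mistakes in (D5).
- Its second coordinate receives $-1$ from each of at most two mistakes in (D3), and either $0$ or $4$ from (D4).
- Its third coordinate receives $-2$ from each of at most $2M$ mistakes in (D1), and either $0$ or $4M+2$ from (D2).

Since there is a mistake, one of these three coordinates is nonzero. Hence some $b_i$ with $i\le3$ moves by at least $\alpha/N$, and
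$$\alpha/N\le\beta+\tilde\beta\le2\theta+\tilde\beta\le\tilde V.$$
This proves (4.2) in the second case.

Combining (4.1), (4.2) and the induction hypothesis, we obtain
$$\tilde\sigma\le C_kV+2N\tilde V\le C_{k+1}\tilde V. \tag{4.3}$$

*The projection.* The map $\lambda\mapsto\max\{\lambda-\mu,0\}$ acts on each diagonal block of $\tilde A$ separately, which proves (1). It is nondecreasing and 1-Lipschitz. It therefore multiplies the traceless part of the $2\times2$ block by some $\rho\in[0,1]$. So $\theta'=\rho\tilde\theta\ge0$ and $\sigma'=\rho\tilde\sigma$, which proves (2).

Clipping gives $\beta'=\min\{\tilde\beta,b_0\}$. If $\tilde\beta\le b_0$, then $V'\ge\rho\tilde V$, and (4.3) gives $\sigma'\le C_{k+1}V'$. Otherwise $V'\ge b_0$, and $\sigma'\le1\le C_{k+1}V'$. This proves (3). ∎

**Theorem 4.6.** Suppose that a $(\tau,\Lambda)$-system of order $p$ and size $M$ exists. Then there are strictly realizable ternary data with $d=p+3$ variables and $N=4M+2p+13$ two-point demonstrations such that the following holds. For every $b_0>0$, every solver and every learning rate, intention learning from the center satisfies
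$$F(\phi_k^{\rm best})\ge\frac1{2(\Lambda+1)N}\left(\frac1{\big(10dN^2(k+1/b_0)\big)^2}-\tau\right)\qquad(k\ge1).$$
In particular, $\phi_k$ can imitate the expert only if
$$k\ge\frac1{10dN^2\sqrt\tau}-\frac1{b_0}.$$

*Proof.* Use the data (D1)–(D6) and Lemma 4.2. Let $\eta=\tau+2(\Lambda+1)NF(\phi_k)$. If $\eta\le1$, Lemmas 4.4 and 4.5 give
$$1/d\le\big(5+(4N+3)C_k\big)\sqrt\eta\le10N^2(k+1/b_0)\sqrt\eta.$$
If $\eta>1$, the outer inequality is trivial. Solving it for $F(\phi_k)$ gives the stated bound for $\phi_k$. The bound decreases in $k$, so it also holds for $\phi_k^{\rm best}$. ∎

**Remark 4.7.** The data are fixed before the learning rate is chosen. The theorem therefore covers normalized steps, Polyak steps, line searches, and the best sequence of steps in hindsight. It holds in exact real arithmetic.

## 5 Examples

### An explicit family

We adapt Khachiyan's repeated squaring example (see [PK97, PT21]) to comparisons of ternary points.

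**Lemma 5.1.** Let $m\ge5$, index the coordinates by $0,\dots,m$, and put $z_j=e_1+\dots+e_{j-1}$, with $z_1=0$. The $2m$ pairs
$$(y,x)=(e_0-e_j\pm z_j,\ e_j),\qquad j=1,\dots,m,$$
together with $w=e_0$, form a $(2^{-2^{m-3}},10)$-system.

*Proof.* (S1) Let $f_0,\dots,f_m$ be orthonormal. Let $A^\circ$ be the Gram matrix of $v_0=f_0+\dots+f_m$ and $v_j=L_jf_j$ for $1\le j\le m$, where $L_j>0$. These vectors are linearly independent. For the two pairs with index $j$,
$$y^\top A^\circ y-x^\top A^\circ x=\|v_0\pm(v_1+\dots+v_{j-1})\|^2-2L_j.$$
Choosing $L_1,L_2,\dots$ successively large enough makes all these numbers negative.

(S2) We may assume $A_{00}>10\delta$. Averaging the two inequalities with index $j$ gives
$$2A_{0j}\ge A_{00}-\delta+z_j^\top Az_j.$$
Put $s_j=A_{0j}/A_{00}$ and $S_j=s_1+\dots+s_j$, with $S_0=0$. By the Cauchy–Schwarz inequality, $z_j^\top Az_j\ge S_{j-1}^2A_{00}$. Hence
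$$s_j\ge\tfrac9{20}+\tfrac12S_{j-1}^2.$$
This yields $S_1\ge0.45$, $S_2\ge1$, $S_3\ge1.95$ and $S_4\ge4$. Since $S_j/2\ge s_j/2\ge(S_{j-1}/2)^2$, we get $s_m\ge2^{2^{m-4}}$. Finally, $1\ge A_{mm}\ge s_m^2A_{00}$, so $A_{00}\le2^{-2^{m-3}}$. ∎

Taking $m=d-4$ in Lemma 5.1 and applying Theorem 4.6 gives our first example.

**Theorem 5.2.** For every $d\ge9$, there are explicit strictly realizable ternary data with $N=10d-25$ two-point demonstrations such that, for every solver and every learning rate, intention learning from the center satisfies
$$F(\phi_k^{\rm best})\ge\frac1{22N}\left(\frac1{\big(10dN^2(k+1/b_0)\big)^2}-2^{-2^{d-7}}\right).$$

**Example 5.3.** Let $d=16$ and $b_0=1$, so that $N=135$. Imitation requires
$$k+1\ge\frac{2^{256}}{160\cdot135^2}>3\cdot10^{70}.$$

### A family of the optimal order

The family above performs one squaring per variable. To match Theorem 3.3, we need on the order of $d^2$ squarings. We place them inside one matrix product, using an index pattern familiar from Strassen's work on matrix multiplication [Str87]. We then isolate the last squaring as the difference of two semidefinite optimal values. Comparing such values through duality is an idea of Tarasov and Vyalyi [TV08].

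Let $\nu\ge2$ and $m=\nu^2$. List the elements of $\{1,\dots,\nu\}^2$ as $(i_t,j_t)$, $t=1,\dots,m$, so that $i_t-j_t$ is nondecreasing. For $u\in\mathbb R^m$, we also write $u_{i_t,j_t}$ for $u_t$, and we set $u_{i,j}=0$ outside the square.

Define $P(u),Q(u)\in\mathbb R^{2\nu\times\nu}$ by
$$P(u)_{i+j,\,i}=Q(u)_{i+j,\,j}=u_{i,j}\qquad(1\le i,j\le\nu),$$
with all other entries zero. Put $U(u)=[P(u)\ \ Q(u)]$. Then $\|P(u)\|_F=\|Q(u)\|_F=\|u\|$, and
$$\big(U(u)^\top U(u)\big)_{i,\nu+j}=\big(P(u)^\top Q(u)\big)_{ij}=\sum_{a\in\mathbb Z}u_{i,j+a}\,u_{i+a,j}. \tag{5.1}$$

Define $L_1\colon\mathbb S^{2\nu}\to\mathbb R^m$ by $(L_1W)_1=0$ and $(L_1W)_{t+1}=W_{i_t,\nu+j_t}$ for $t<m$. Let $L_0$ be the same map with its last coordinate replaced by zero. For $\iota\in\{0,1\}$, put
$$Y_\iota(W)=\begin{pmatrix}I&U(e_1/16+L_\iota W)\\U(e_1/16+L_\iota W)^\top&W\end{pmatrix},\qquad v_\iota=\inf\{\operatorname{Tr}W\mid Y_\iota(W)\succeq0\}.$$

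**Lemma 5.4.** We have $0<v_1-v_0\le2^{-2^m}$.

*Proof.* Let $T_\iota(u)=e_1/16+L_\iota(U(u)^\top U(u))$. The map $L_\iota$ reads distinct entries of $P^\top Q$. So on the ball $\|u\|\le1/8$ we have $\|T_\iota(u)\|\le1/16+\|u\|^2\le1/8$ and
$$\|T_\iota(u)-T_\iota(u')\|\le(\|u\|+\|u'\|)\|u-u'\|\le\tfrac14\|u-u'\|. \tag{5.2}$$
Let $u^\iota$ be the fixed point of $T_\iota$ in this ball.

*Step 1: $v_\iota=2\|u^\iota\|^2$.* The matrix $W=U(u^\iota)^\top U(u^\iota)$ is feasible and has this trace. Conversely, let $W$ be feasible with $\operatorname{Tr}W\le2\|u^\iota\|^2$. Put $u=e_1/16+L_\iota W$ and $\Delta=W-U(u)^\top U(u)$. By the Schur complement, $\Delta\succeq0$. Since $\operatorname{Tr}W=2\|u\|^2+\operatorname{Tr}\Delta$, we have $\|u\|\le1/8$.

From $u=T_\iota(u)+L_\iota\Delta$ and (5.2), we get $\|u-u^\iota\|\le\frac43\|\Delta\|_F\le\frac43\operatorname{Tr}\Delta$. Therefore
$$\operatorname{Tr}W-2\|u^\iota\|^2\ge\operatorname{Tr}\Delta-\tfrac12\|u-u^\iota\|\ge0.$$

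*Step 2: $v_1>v_0$.* Both maps are monotone on nonnegative vectors, and $T_0\le T_1$ there. Iterating from zero gives $0\le u^0\le u^1$. By (5.1), $u^1_{t+1}\ge(u^1_t)^2$. Since $u^1_1=1/16$, we get $u^1_m>0=u^0_m$.

*Step 3: $u^1_m\le2^{-2^m}$.* Write $u=u^1$ and $\zeta_t=\|(u_t,\dots,u_m)\|$. Consider (5.1) at $(i,j)=(i_s,j_s)$. For $a\ne0$, the index pairs of the two factors have differences $i-j-a$ and $i-j+a$. One of these exceeds $i-j$, so that factor comes after position $s$ in the list.

Fix $t<m$, and let $\bar u$ be $u$ with its first $t$ coordinates replaced by zero. For $t\le s<m$, we obtain
$$0\le u_{s+1}\le u_s^2+\big(P(\bar u)^\top Q(u)+P(u)^\top Q(\bar u)\big)_{i_s,j_s}.$$
Taking the Euclidean norm over $s$ gives
$$\zeta_{t+1}\le\zeta_t^2+2\|u\|\zeta_{t+1}\le\zeta_t^2+\zeta_{t+1}/4.$$
Thus $2\zeta_{t+1}\le(2\zeta_t)^2$. As $2\zeta_1\le1/4$, we conclude that $u_m=\zeta_m\le2^{-2^m}$.

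*Step 4.* We have $\|T_1(u^1)-T_0(u^1)\|=u^1_m$, so (5.2) gives $\|u^1-u^0\|\le\frac43u^1_m$. Hence $v_1-v_0\le\frac12\|u^1-u^0\|\le2^{-2^m}$. ∎

We call an equation $\sum\pm X_{ij}=0$ **short** if it has at most 17 terms, counted with repetition.

**Lemma 5.5.** Let $\kappa=12\nu+1$ and $\tau=2^{-2^{\nu^2}}$. There is a finite system of short equations in $X\in\mathbb S^\kappa$ that has a positive definite solution, and whose positive semidefinite solutions all satisfy $X_{\kappa\kappa}\le\tau X_{11}$.

*Proof.* The dual of the program defining $v_1$ has a variable $Z\succeq0$ of order $4\nu$, with blocks $Z_{11},Z_{12},Z_{22}$ of order $2\nu$. It maximizes
$$D(Z)=-\operatorname{Tr}Z_{11}-\tfrac18\langle Z_{12},U(e_1)\rangle$$
subject to
$$\langle Z_{22},W'\rangle+2\langle Z_{12},U(L_1W')\rangle=\operatorname{Tr}W'\qquad\text{for all }W'\in\mathbb S^{2\nu}. \tag{5.3}$$
Entrywise, (5.3) says that the diagonal entries of $Z_{22}$ are 1, and that each off-diagonal entry is either zero or minus the sum of two entries of $Z_{12}$.

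We have $Y_\iota(I)\succ0$ for both values of $\iota$, and $Z=I$ satisfies (5.3). Strict primal feasibility gives strong duality [VB96], so $\sup D=v_1$. Recall that $v_0<v_1$. Mixing nearly optimal points with these strictly feasible points gives $W$ and a solution $Z$ of (5.3) with
$$Y_0(W)\succ0,\qquad Z\succ0,\qquad D(Z)>\operatorname{Tr}W. \tag{5.4}$$

For $X\in\mathbb S^\kappa$, let $Y$ and $Z$ be its first two diagonal blocks of order $4\nu$. Let $t_0,\dots,t_{4\nu}$ be its remaining diagonal entries. Let $W$ be the lower right block of $Y$, and let $\xi_1,\dots,\xi_{4\nu}$ be the diagonal entries of $Z_{11}$ and $W$. Impose (5.3) and
$$Y=Y_0(W),\qquad 8t_0=-\langle Z_{12},U(e_1)\rangle,\qquad t_l=t_{l-1}-\xi_l\quad(1\le l\le4\nu).$$
By weak duality and Lemma 5.4, every solution $X\succeq0$ has
$$X_{\kappa\kappa}=t_{4\nu}=D(Z)-\operatorname{Tr}W\le v_1-v_0\le\tau.$$
The points in (5.4) give the positive definite solution $X^\circ=Y_0(W)\oplus Z\oplus\operatorname{diag}(t_l)$, because $t_l\ge t_{4\nu}>0$.

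One of the equations is $X_{11}=1$. Drop it, and replace the constant 1 by $X_{11}$ in all the others. The resulting equations are short. The longest have the form $16Y_{ij}-X_{11}=0$. The claimed bound follows by scaling if $X_{11}>0$. In general, apply it to $X+\eta X^\circ$ and let $\eta\downarrow0$. ∎

**Lemma 5.6.** For $\kappa,\tau$ as in Lemma 5.5 and every $p\ge51\kappa$, there are $\Lambda\ge0$ and a $(\tau,\Lambda)$-system of order $p$ and size at most $p(p+1)/2$.

*Proof.* For $i\ne j$, we have $2X_{ij}=(e_i+e_j)^\top X(e_i+e_j)-X_{ii}-X_{jj}$. So each short equation, multiplied by 2, can be written as
$$\sum_{l=1}^{51}y_l^\top Xy_l=\sum_{l=1}^{51}x_l^\top Xx_l,\qquad y_l,x_l\in\{0,1\}^\kappa. \tag{5.5}$$

Divide the first $51\kappa$ coordinates of $\mathbb R^p$ into 51 blocks of size $\kappa$. Consider the following pairs of ternary points, all of which vanish outside these blocks.

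- For each equation (5.5) and each $\epsilon\in\{\pm1\}^{51}$, take $y=(\epsilon_ly_l)_l$ and $x=(\epsilon_lx_l)_l$.
- For each block $l$ and each $z\in\{0,1\}^\kappa$ with one or two nonzero entries, let $y$ be $z$ placed in block $l$, and let $x$ be $z$ placed in block 1.

Each pair defines a linear functional $\ell(A)=x^\top Ax-y^\top Ay$ on $\mathbb S^p$. Let $\mathcal L$ be their common kernel. It contains the positive definite matrix $\hat A=X^\circ\oplus\dots\oplus X^\circ\oplus I$.

Let $A\in\mathcal L$ with $A\succeq0$. The pairs of the second kind force its 51 diagonal blocks to equal one matrix $X\succeq0$. Averaging the pairs of the first kind over $\epsilon$ removes the terms between different blocks, so $X$ satisfies (5.5). With $w=e_\kappa$, Lemma 5.5 gives $w^\top Aw\le\tau\operatorname{Tr}A$.

Keep only pairs whose functionals $\ell_1,\dots,\ell_M$ form a basis of $\mathcal L^\perp$. Then $M\le p(p+1)/2$. Since $\mathcal L$ meets the interior of the positive semidefinite cone $\mathbb S^p_+$, the dual cone of $\mathcal L\cap\mathbb S^p_+$ is $\mathcal L^\perp+\mathbb S^p_+$ [Roc70, Corollary 16.4.2]. Hence there are $S\succeq0$ and real $\lambda_j$ such that
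$$\tau\operatorname{Tr}A-w^\top Aw=\langle S,A\rangle+\sum_{j=1}^M\lambda_j\ell_j(A)\qquad\text{for all }A\in\mathbb S^p.$$
Exchange $x$ and $y$ in each pair with $\lambda_j<0$, so that all $\lambda_j\ge0$. This identity then gives (S2) with $\Lambda=\sum_j\lambda_j$.

By linear independence, some $H\in\mathbb S^p$ has $\ell_j(H)=1$ for all $j$. For small $\eta>0$, the matrix $\hat A+\eta H$ gives (S1). ∎

**Theorem 5.7.** There is an absolute constant $c>0$ with the following property. For each $b_0>0$ and all sufficiently large $d$, there are strictly realizable ternary data with at most $2d^2$ two-point demonstrations such that, for every solver and every learning rate, intention learning from the center satisfies
$$F(\phi_k)>0\qquad\text{for all }k\le2^{2^{cd^2}}.$$

*Proof.* Take $p=d-3$ and $\nu=\lfloor(d-54)/612\rfloor$, so that $51\kappa\le p$. Lemma 5.6 and Theorem 4.6 give data with $N\le2p(p+1)+2p+13\le2d^2$. On these data, $F(\phi_k)=0$ requires
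$$k\ge\frac{2^{2^{\nu^2-1}}}{40d^5}-\frac1{b_0}.$$
Thus $c=10^{-6}$ works for large $d$. ∎

Theorems 3.3 and 5.7 together determine the worst case over strictly realizable ternary data with $N\le2d^2$, for fixed rational $b_0$. The number of iterations from the center is $2^{2^{\Theta(d^2)}}$, whether we use $\alpha_k=k^{-1/2}$ or the best learning rate for each instance.

## 6 Related work

### Finite-time inverse optimization

Subgradient methods for this loss were studied in [BMPS18, KE23a]. The closest results are the finite-time bound of [Kit24] and the explicit margin bounds of [Kit26a] for the simplex and [Kit26b] for the simplex and the ball. The paper [Kit26a] also constructs instances with exponentially small margin. That shows its upper bound can be exponentially large, which does not by itself bound the length of a run from below.

Theorems 5.2 and 5.7 bound the run itself. Our features $(xx^\top,x)$ have $O(d^2)$ entries, all in $\{0,\pm1\}$. The singly exponential guarantees therefore do not extend to the weight set of [KE23a, Example 5.3], under any learning rate.

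### Lower bounds for subgradient methods

The classical bound $\Omega(1/\sqrt k)$ [Nes04, Theorem 3.2.1] also applies to all learning rates. It requires the dimension to be at least the number of iterations, so here it reaches only $k=O(d^2)$. The last iterate in finite dimension is studied in [BCCP26], whereas our bounds concern the best iterate.

Nearly tangential contact with the semidefinite cone is known to slow alternating projections [DLW17]. We use similar geometry in the $2\times2$ block. The new ingredient is Lemma 4.5, which prevents any choice of steps from avoiding the slowdown.

Our lower bounds concern the iteration (2.1). They do not apply to other algorithms for inverse optimization, such as that of [GGL+26].

### Semidefinite programming

Doubly exponential magnitudes in semidefinite programs go back to Khachiyan; see [PK97, PT21]. Porkolab and Khachiyan [PK97] bounded these magnitudes by real algebraic geometry, and Theorem 3.3 (1) follows that approach. Such results describe the feasible set. Theorem 4.6 converts them into a statement about every run of the algorithm from the center.

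## 7 Conclusion

We proved that intention learning for ternary convex quadratic programs takes $2^{2^{\Theta(d^2)}}$ iterations in the worst case to imitate the expert, and that no learning rate improves this order. The convergence theorem of [KE23a] thus has a finite-time version for these programs, but not a singly exponential one.

Two questions remain. First, our lower bounds start from the center of $\Phi$, and we do not know what happens from a random initial weight. Second, before imitation, our lower bound on the loss has order $k^{-2}$, while the standard upper bound has order $k^{-1/2}$. We have not determined the best exponent attainable by a learning rate tailored to the data.

## References

[BCCP26] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, *A minimax analysis of the last iterate of the subgradient method in finite dimension*, arXiv:2607.15980.

[BMPS18] A. Bärmann, A. Martin, S. Pokutta and O. Schneider, *An online-learning approach to inverse optimization*, arXiv:1810.12997.

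[DLW17] D. Drusvyatskiy, G. Li and H. Wolkowicz, *A note on alternating projections for ill-posed semidefinite feasibility problems*, Math. Program. 162 (2017).

[GGL+26] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff, *Optimal and efficient online inverse optimization*, arXiv:2610.08735.

[JPT13] G. Jeronimo, D. Perrucci and E. Tsigaridas, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim. 23 (2013); arXiv:1112.0544.

[KE23a] A. Kitaoka and R. Eto, *A proof of convergence of inverse reinforcement learning for multi-objective optimization*, arXiv:2305.06137.

[KE23b] A. Kitaoka and R. Eto, *A proof of imitation of Wasserstein inverse reinforcement learning for multi-objective optimization*, arXiv:2305.10089.

[Kit24] A. Kitaoka, *Exact solution to data-driven inverse optimization of MILPs in finite time via gradient-based methods*, arXiv:2405.14273.

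[Kit26a] A. Kitaoka, *Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs*, arXiv:2607.22263.

[Kit26b] A. Kitaoka, *Online inverse integer linear optimization via small-gradient skipping: constant regret and finite mistakes*, arXiv:2609.09809.

[Nes04] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[Nov62] A. B. J. Novikoff, *On convergence proofs on perceptrons*, Proc. Symposium on the Mathematical Theory of Automata, 1962.

[NR00] A. Y. Ng and S. Russell, *Algorithms for inverse reinforcement learning*, ICML, 2000.

[PK97] L. Porkolab and L. Khachiyan, *On the complexity of semidefinite programs*, J. Global Optim. 10 (1997).

[PT21] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041.

[Roc70] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

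[Str87] V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math. 375/376 (1987).

[TV08] S. P. Tarasov and M. N. Vyalyi, *Semidefinite programming and arithmetic circuit evaluation*, Discrete Appl. Math. 156 (2008).

[VB96] L. Vandenberghe and S. Boyd, *Semidefinite programming*, SIAM Rev. 38 (1996).
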